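# A Single Random Transition Can Make Identifying History Lists Exponentially Long

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we bound the sufficient history length $l_{su}$, the parameter on which safe Q-learning with complete history spaces depends. We consider partially observable Markov decision processes (POMDPs) with $n$ states in which $l_{su}$ is finite. For deterministic systems, its worst case is $\Theta(n^3)$. If a single state-action pair has two possible successors, the worst case becomes $2^n/\mathrm{poly}(n)$, which matches the upper bound $2^n$ for arbitrary stochastic systems up to a polynomial factor. This happens in strongly connected systems in which any two states can be told apart by an experiment. A second construction, with two actions and one observation, gives exponential bounds even for identifying large sets of states. All bounds concern identification with certainty.

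## 1 Introduction

An agent in a POMDP can try to recover the hidden state from its last few actions and observations. Timmer and Riedmiller [1] call such a sequence a history list, and call it identifying if it determines the state. Their algorithm first establishes an identifying list and then follows a Q-function defined on such lists. The analysis rests on the sufficient history length $l_{su}$, the least length at which every state has an identifying list. A $k$-complete history space needs $k\ge l_{su}$ to represent all states, and their detection theorem applies to lists of length at most $k-l_{su}$.

No general bound on $l_{su}$ is given in [1]. The theory there is for deterministic systems, but the authors propose to extend it to systems with little stochasticity, and they define identifying lists for sets of states with this in mind. Two questions follow:

1. How large can $l_{su}$ be in a deterministic system with $n$ states?
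2. How much stochasticity can be added before this bound breaks down?

We show that the answer to the first question is $\Theta(n^3)$, provided that $l_{su}$ is finite. The upper bound tolerates any sensor noise, and any random transition whose outcome is revealed by the accompanying observation.

Our main result is that it does not tolerate even one hidden coin flip. We construct strongly connected systems that are deterministic except for one state-action pair with two successors, and in which $l_{su}$ is finite but at least $2^n/n^c$ for a constant $c$. No stochastic system has a finite $l_{su}$ above $2^n$. In the worst case, one coin therefore costs almost as much as unrestricted randomness, however small the probability of its second outcome.

We prove the bound twice. In the first system, any two states are distinguishable with certainty. The second has only two actions and one observation, and reducing its number of candidate states to $d$ takes $2^{n-d}/n^c$ steps.

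## 2 Basic Facts About Candidate Sets

A POMDP has finite sets $S$, $U$ and $O$ of states, actions and observations, with $n=|S|\ge 2$. Executing an action produces a successor state and an observation. Rewards are not part of history lists and play no role below. Any state may be the initial one.

**Definition 1.** *Candidate Sets*
For $Z\subseteq S$, let $Z\cdot(u,o)$ be the set of states that action $u$ reaches from $Z$ with positive probability while producing observation $o$. This extends step by step to history lists $h\in(U\times O)^*$. A nonempty list $h$ is identifying for $S'\subseteq S$ if $\emptyset\ne S\cdot h\subseteq S'$. The sufficient history length is
$$l_{su}=\max_{s\in S}\ \min\{|h| : S\cdot h=\{s\}\}.$$

These are the definitions of [1], with "possible" read as "having positive probability". We picture the candidate set $S\cdot h$ by placing a token on each of its states, and call those states occupied.

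**Definition 2.** *One-Coin POMDPs*
A POMDP has one coin if the observation is a function of the state and the action, and the successor is determined for all state-action pairs but one. That pair has two successors, with arbitrary positive probabilities.

A POMDP is *strongly connected* if every state can be reached from every other. Two states are *distinguishable* if, for some action sequence, no observation sequence is possible from both.

**Lemma 1.** *General Upper Bound*
In every POMDP with finite $l_{su}$, it holds that $l_{su}<2^n$.

*Proof.* The prefixes of a shortest list identifying $s$ have nonempty candidate sets. These sets are pairwise different, since otherwise a part of the list could be cut out. ∎

**Theorem 1.** *Systems Without Hidden Coins*
(a) Assume that $|\{s\}\cdot(u,o)|\le1$ for all $s,u,o$. If $l_{su}$ is finite, then $l_{su}\le n^3/2$.
(b) There are deterministic POMDPs with two observations and at most $n$ actions in which $l_{su}$ is finite and at least $\frac{2}{27}n^3-O(n^2)$.

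*Proof.* (a) Fix a state $s$. Choose a strongly connected component $C$ from which $s$ is reachable and which no transition enters from outside. Let $D=S\setminus C$, $c=|C|$ and $d=|D|$. Let $w$ identify some state of $C$. No token in $D$ survives $w$, and some state $r\in C$ has a path labelled $w$ inside $C$.

First we reduce the number of tokens in $C$ to one. For two such tokens, some list leaves exactly one token of the pair in $C$: lead the first to $r$ and apply $w$. A shortest such list visits no unordered pair twice, so its length is at most $\binom c2$. At most $c-1$ repetitions are needed.

Now let the candidate set be $\{p\}\cup T$ with $p\in C$, $T\subseteq D$ and $|T|=i\ge1$. Take a shortest list $v$ that keeps $p$ in $C$ and eliminates some $q\in T$. It exists, because we may lead $p$ to $r$ and apply $w$. Write $p_j,q_j,T_j$ for the images after $j$ steps, and consider the times at which $|T_j|=i$ still holds.

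If $j<j'$ are two such times with $p_j=p_{j'}$, then $q_{j'}\notin T_j$, since otherwise the steps in between could be deleted. Among the times with a given value of $p_j$, the states $q_j$ are therefore distinct, and all but the first lie outside the first $T_j$. There are at most $d-i+1$ such times. So $T$ shrinks within $c(d-i+1)$ steps.

Once $T$ is empty, we lead the remaining token to $s$. The total length is at most
$$(c-1)\binom c2+\frac{c\,d(d+1)}2+n-1\le\frac{n^2(n-1)}2+n-1\le\frac{n^3}2 .$$

(b) Take clock states $0,\dots,c-1$ with $c\ge2$, and separate cells $1,\dots,d$. The action *wait* advances the clock cyclically and fixes the cells. Each of the actions $u_1,\dots,u_d$ sends clock state $0$ to clock state $1$, and the other clock states to cell $1$. On the cells, $u_1$ is the identity, and $u_i$ swaps cells $i-1$ and $i$ for $i\geq2$. The observation is $1$ if $u_1$ is executed in cell $1$, and $0$ otherwise.

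After $(u_1,0)$, only one clock state is occupied. We can then eliminate the tokens in the cells one by one, waiting $c-1$ steps before each $u_i$. Every state is reachable from the clock, so $l_{su}$ is finite.

A list identifying a clock state contains only the observation $0$, and has at least $c-1$ waits between any two other actions. It must eliminate the $d$ tokens that start in the cells. The sum of the positions of the survivors among them is initially $d(d+1)/2$, and each $u_i$ lowers it by at most one. Hence $l_{su}\ge c\,(d(d+1)/2-1)$. Choose $c=\lceil n/3\rceil$ and $d=n-c$. ∎

## 3 A Counter Driven by One Coin

Both lower bounds use the same three parts.

1. A *register* stores an $m$-bit number as a set of tokens. The coin supplies new tokens one at a time.
2. A *guard* token can leave its part of the system only after seeing a prescribed kind of action sequence, called a protocol.
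3. A *clock* checks that the protocol treats all $m$ bits. This is needed because the guard has only $O(\log n)$ states and cannot count to $m$.

An incorrect step in the register or the clock raises an alarm, which will create a new guard token.

Fix $\ell\ge1$ and $1\le t\le2^\ell$, and put $m=\ell t$. A *line* is a sequence of states. Its first state is the entrance and its last state is the exit. The counter consists of a register line $X$ of length $m$, two clock lines $Y_0,Y_1$ of length $\ell$, and a supply state $y$. Two more states, the *bin* and the *alarm*, will be provided by the surrounding POMDP.

There are 18 *instructions*: IDLE, LOAD and the sixteen work instructions $(p,q,\rho)$ with $p,q\in\{0,1\}$. Every instruction advances each non-exit state of a line by one position. The remaining transitions are in Table 1. A token put into a line of length $\lambda$ is thus taken from its exit by the instruction $\lambda$ places later.

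**Table 1.** Destinations of the supply and the exits. IDLE and LOAD send both clock exits to the bin.

| Instruction | $y$ | exit of $X$ | exit of $Y_p$ | exit of $Y_{1-p}$ |
|---|---|---|---|---|
| IDLE | bin | bin | bin | bin |
| LOAD | entrance of $Y_0$ | bin | bin | bin |
| $(p,q,\text{FILL})$ | entrance of $X$ | bin | entrance of $Y_q$ | alarm |
| $(p,q,\text{BORROW})$ | entrance of $X$ | alarm | entrance of $Y_q$ | alarm |
| $(p,q,\text{CLEAR})$ | bin | bin | entrance of $Y_q$ | alarm |
| $(p,q,\text{KEEP})$ | bin | entrance of $X$ | entrance of $Y_q$ | alarm |

**Definition 3.** *Protocols*
A block is a sequence of $\ell$ work instructions. It reads the binary number $\bar p$ formed by its $p$-components and writes the number $\bar q$ formed by its $q$-components, lowest bit first. It is counting if $\bar q=\bar p+1$, and closing if $\bar p=t-1$ and $\bar q=0$. A pass consists of any number of counting blocks followed by one closing block. A protocol consists of $\text{LOAD}^\ell$ followed by

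- a first pass whose $\rho$-components are all FILL,
- any number of middle passes whose $\rho$-components have the form $\text{BORROW}^*\,\text{CLEAR}\ \text{KEEP}^*$,
- a last pass whose $\rho$-components are all BORROW.

**Lemma 2.** *Recognition of Protocols*
No protocol is a proper prefix of another. Protocols are recognized by a deterministic partial automaton with at most $19\ell$ non-accepting states.

*Proof.* A block cannot be both counting and closing. So the division into passes is unique, and a protocol ends with its first pass consisting only of BORROW.

The automaton uses $\ell$ states for the LOAD instructions. Afterwards it stores the position in the block, the status of the test $\bar q=\bar p+1$ (carry 0, carry 1 or failed), and one bit for the closing test. It also stores whether it is in the first pass, before the CLEAR of a later pass, or after it. This gives $18\ell$ further states. ∎

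**Lemma 3.** *Counting*
(a) Suppose that a protocol is executed with arbitrary initial tokens in the lines, and that $y$ is occupied before every instruction. If no token is sent to the alarm, the protocol has more than $2^m$ instructions.
(b) Some protocol $\pi$, started with empty lines, sends no token to the alarm, regardless of when $y$ is occupied.

*Proof.* (a) Assign $q=0$ to LOAD. We claim that every instruction puts a token into $Y_q$, and that the $p$ of every work instruction equals the $q$ of the instruction $\ell$ places earlier. For LOAD, the token comes from $y$. For a work instruction, the earlier token has just reached its exit. It avoids the alarm only if $p$ names its line, and it is then passed on to $Y_q$. The claim follows by induction.

Hence the first block reads $0$, and every other block reads what its predecessor wrote. Every pass therefore starts at $0$ and consists of exactly $t$ blocks, that is, $m$ instructions.

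Number the positions in a pass from $0$ to $m-1$. Let $v_i=1$ if position $i$ puts a token into $X$, and $v_i=0$ otherwise. This token is at the exit when position $i$ of the next pass is executed. Call $\sum_i v_i2^i$ the value of the pass.

The first pass has value $2^m-1$. A middle pass with CLEAR at position $i$ avoids the alarm only if the previous bits $v_0,\dots,v_{i-1}$ are zero. It sets these bits to one, sets $v_i$ to zero and keeps the others. So it lowers the value by at most one. The last pass requires the previous value to be zero. There are thus at least $2^m-1$ middle passes, and at least $2^m+1$ passes in all.

(b) Let the blocks of each pass read $0,1,\dots,t-1$. Place the CLEAR of each middle pass at the lowest nonzero bit, and execute the last pass once the value is zero. Suppose that $y$ is always occupied. Then each work instruction finds a token at the exit of $Y_p$ and none at the exit of $Y_{1-p}$, and each BORROW finds the exit of $X$ empty. Removing tokens from $y$ cannot cause an alarm. ∎

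To turn a prefix-free language into a guard, we take its minimal deterministic partial automaton, call the initial state $e$, and replace the unique accepting state by $y$. Every undefined transition is directed to $e$. In both constructions, $e$ is also the alarm. A token that starts in $e$ and reaches $y$ along these transitions without returning to $e$ has read a word of the language.

## 4 Lower Bounds for One-Coin POMDPs

Consider a deterministic, strongly connected system whose states are pairwise distinguishable. Any two states are separated within $n-1$ steps [2], so eliminating candidates one at a time gives $l_{su}\le n^2$. With one coin, these assumptions no longer help.

**Theorem 2.** *One Coin and Distinguishable States*
There is a constant $c$ such that, for all sufficiently large $n$, some one-coin POMDP with at most $n$ states, 21 actions and two observations has the following properties. It is strongly connected, its states are pairwise distinguishable, and $l_{su}$ is finite. Every list identifying a single state has length at least $2^n/n^c$.

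*Proof.* The actions are the 18 instructions, FLIP, SWAP and LOOK. Let $A$ be the state set of the guard for the words
$$\text{IDLE}\ \ \text{FLIP}\ c_1\ \text{FLIP}\ c_2\cdots\text{FLIP}\ c_r\ \text{FLIP},$$
where $c_1\cdots c_r$ is a protocol. By Lemma 2, $|A|\le38\ell+2$. We add the counter and six states $z,x,g_0,g_1,g_0',g_1'$. The bin is $z$ and the alarm is $e$. Table 2 gives the transitions. Let $G=A\cup\{g_0,g_1,g_0',g_1'\}$.

**Table 2.** The system of Theorem 2. The observation is $1$ for the two starred entries and $0$ otherwise.

| State | Instruction | FLIP | SWAP | LOOK |
|---|---|---|---|---|
| $z$ | $z$ | $x$ or $y$ (the coin) | $e$ | $z$ |
| $x$ | $z$ | $y$ | $g_0$ | $z$ |
| $y$ | as in Section 3 | $x$ | $g_1$ | $e$ |
| line state | as in Section 3 | unchanged | $e$ | $e$ |
| state of $A$ | guard transition | guard transition | $z$ | $e$ |
| $g_i$ | $e$ | $g_i'$ | $z$ | $e$ |
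| $g_0'$ | $e$ | $e$ | $z$ | $z$ (\*) |
| $g_1'$ | $e$ | $e$ | $z$ | $e$ (\*) |

There are at most $m+40\ell+9$ states. Choose $\ell=\lceil\log_2n\rceil$ and the largest $t$ for which this is at most $n$. Then $1\le t\le2^\ell$ and $m=n-O(\log n)$.

*Every state can be identified.* We have $S\cdot(\text{LOOK},0)=\{z,e\}$. Next apply the guard word built from the protocol $\pi$ of Lemma 3. No alarm occurs, so $G$ is empty afterwards. Then $\text{IDLE}^m$ leaves only $z$.

From $z$, every state is reachable without using the coin. SWAP leads to $e$, and the guard leads through $A$ to $y$. From $y$ we reach the lines and $x$, and then the four states $g_i,g_i'$. Thus $l_{su}$ is finite. Every state reaches $z$ by at most two SWAPs, so the system is strongly connected.

*Identification is slow.* Let $Z_0=S,Z_1,\dots$ be the nonempty candidate sets along a list. Consider the following properties of $Z_i$.

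1. It contains $z$, or it contains both $x$ and $y$.
2. Each of the pairs $\{x,y\}$, $\{g_0,g_1\}$, $\{g_0',g_1'\}$ is contained in $Z_i$ or disjoint from it. If the last pair is contained, so is the first.

They hold for $Z_0$. Assume that they hold for $Z_i$ and that $Z_i$ meets $G$. We check the next step.

- An instruction occupies $z$, empties the three pairs and keeps $G$ occupied.
- FLIP occupies both $x$ and $y$, empties $\{g_0,g_1\}$ and moves its tokens to $\{g_0',g_1'\}$. A token leaves $G$ only by completing a guard word.
- SWAP occupies $z$ from $G$, and occupies $G$ from $z$ or $x$. It moves the first pair to the second and empties the other two.
- LOOK with observation $1$ is possible only if both $g_0'$ and $g_1'$ are occupied. It yields $\{z,e\}$.
- LOOK with observation $0$ also yields $\{z,e\}$. The token in $z$ comes from $z$ or $x$. The token in $e$ comes from $y$ if the last pair is occupied, and from $G$ otherwise.

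So both properties persist, and $G$ can become empty only through a token of $A$ reaching $y$. While $G$ is occupied there are at least two candidates. Along a list identifying a single state, there is therefore a first time $N$ with $Z_N\cap G=\emptyset$.

Let $j<N$ be the last time at which $e$ is occupied. Steps $j+1,\dots,N$ contain no LOOK, since LOOK occupies $e$. They contain no SWAP either. A SWAP empties $A\setminus\{e\}$, and this set can be entered again only through $e$, so no token of $A$ could reach $y$ at time $N$.

The token in $e$ at time $j$ must leave $G$ by time $N$, and it never returns to $e$. Hence these steps begin with a guard word. Every instruction of its protocol follows a FLIP, which occupies $y$ and leaves the lines unchanged. No token is sent to the alarm. Lemma 3 gives $N>2^m$.

*The states are pairwise distinguishable.* Two states are distinguishable if some action sequence, whatever the coin shows, takes them to distinguishable states.

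Consider the sequence FLIP SWAP FLIP LOOK. From $z$, its last observation is certainly $1$. From $e$ or a line state, it is certainly $0$. So $z$ is distinguishable from $e$ and from all line states.

LOOK separates $g_0'$ and $g_1'$ from all other states, and sends them to $z$ and $e$. FLIP sends $g_i$, and no other state, to $g_i'$. This settles all pairs involving one of these four states.

SWAP sends the four classes $A$, $\{x\}$, $\{y\}$ and "$z$ or a line state" to the distinguishable states $z,g_0,g_1,e$. It remains to treat two line states, and two states of $A$.

For two line states, apply IDLE until one of them is at an exit. If the other is not, one more IDLE gives $z$ and a line state. If both are at exits, one is the exit of some $Y_p$. Then $(p,0,\text{CLEAR})$ sends it to a line state and sends the other to $z$ or $e$.

For two states of $A$, minimality of the automaton gives a word accepted from exactly one of them. We may take this word to contain no IDLE. Indeed, only words accepted from $e$ contain IDLE, and if one of the two states is $e$, any word accepted from the other will do. Take a shortest such word. It leads one state to $y$. The other state accepts no proper prefix of it, by prefix-freeness and the choice of the word. Since only IDLE moves a token out of $e$, the other state ends in $A$. We have already distinguished $y$ from all states of $A$. ∎

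The second construction shows that the number of actions is not the source of the bound, and that identifying sets in place of states does not avoid it.

**Theorem 3.** *One Coin, Two Actions and Sets of States*
There is a constant $c$ such that the following holds for all $n\ge2$ and $d\ge1$ with $n-d\ge c\log_2n$. Some strongly connected one-coin POMDP with at most $n$ states, two actions and one observation has finite $l_{su}$, but no list shorter than $2^{n-d}/n^c$ is identifying for a set of at most $d$ states.

*Proof.* We omit the observation. We first build a system $M$ with 20 *commands*, namely the instructions, RETURN and SHIFT, and then encode the commands by two actions.

The system $M$ consists of the counter, the guard $A$ for the language of protocols, three states $z$, $x$ and bin, and a further line $P$ of length $d$. The alarm is $e$. On the counter, RETURN and SHIFT act like IDLE, except that RETURN sends $y$ to $x$. Every command advances the non-exit states of $P$. The other transitions are in Table 3.

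**Table 3.** The system $M$.

| State | Instruction or RETURN | SHIFT |
|---|---|---|
| $z$ | $x$ or $y$ | $x$ or $y$ |
| $x$ | $z$ | entrance of $P$ |
| exit of $P$ | entrance of $P$ | bin |
| bin | bin | $e$ |
| state of $A$ | guard transition | $z$ |

*The set $K=\{z,x,y,\text{bin}\}\cup P$ stays occupied for a long time.* By Table 3, if a candidate set contains $K$ and meets $A$, then it contains $K$ after the next command. Start from a set containing $K\cup\{e\}$, and suppose that $A$ is first empty at time $N$. Then $K$ is occupied up to time $N$.

Let $j<N$ be the last time at which $e$ is occupied. No SHIFT occurs between times $j$ and $N$, since it would move the token in the bin to $e$. The token in $e$ at time $j$ therefore reads a protocol. During this protocol $y$ is always occupied and no alarm occurs. Lemma 3 gives $N>2^m$.

*Every state of $M$ can be identified.* Let $F=\text{IDLE}^m\,\pi\,\text{IDLE}^{m'}$, where $m'\ge m$ is chosen so that $2d$ divides the length of $F$. The first part of $F$ empties the lines of the counter and collects the tokens of $A$ in $e$. Then $\pi$ removes this token from $A$ without an alarm, and the last part empties the lines of the counter again. So $F$ maps every set into $K$.

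Consider the chain formed by $z$, $x$ and the states of $P$, in this order. An instruction exchanges the occupancies of $z$ and $x$, rotates those of $P$, and brings no token into the chain. Hence $F$ leaves the occupancy of the chain unchanged. When $A$ is empty, SHIFT advances the occupancy one position along the chain and leaves $z$ empty.

It follows that $(F\ \text{SHIFT})^{d+2}$ empties the chain. A further $F\ \text{IDLE}$ leaves only the bin. From the bin, every state is reachable without the coin. SHIFT leads to $e$, and the guard leads through $A$ to $y$. From $y$ we reach the lines of the counter, and RETURN leads to $x$. From $x$ we reach $z$ and $P$.

*Encoding by two actions.* Number the commands from $0$ to $19$, with IDLE as command $0$. Call $z$ and the non-exit states of all lines passive. All commands act alike on a passive state. Replace each of the at most $19\ell+7$ other states $s$ by copies $(s,0),\dots,(s,19)$, where $(s,0)$ plays the role of $s$.

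Action $a$ fixes the passive states and increases the index of each copy modulo 20. Action $b$ acts on a passive state like any command, and on $(s,i)$ like command $i$ on $s$. On states of $M$, the sequence $a^ib$ thus executes command $i\bmod20$. The only random pair is $(z,b)$.

The new system has $m+d+O(\ell)$ states. Choose $\ell=\lceil\log_2n\rceil$ and the largest $t$ that keeps this number at most $n$. For a sufficiently large constant $c$, we get $1\le t\le2^\ell$ and $2^m\ge2^{n-d}/n^c$.

After one $b$, all candidates are states of $M$. So every state of $M$ can still be identified, and so can every copy, by appending a power of $a$. As there is only one observation, this also proves strong connectivity.

Finally, take a list shorter than $2^m$. Action $a$ is a permutation, so all states are candidates until the first $b$. After that $b$, the candidate set consists of states of $M$ and contains $K\cup\{e\}$. The rest of the list encodes fewer than $2^m$ commands, followed by a power of $a$. At least $|K|>d$ candidates remain. ∎

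## 5 Discussion

Two points matter for an extension of [1] to stochastic systems.

1. What do the bounds imply for complete history spaces?
2. Which notions of identification remain possible?

In the systems above, no list of length $k<2^m$ identifies a state. For such $k$, an algorithm that updates its Q-function only on identifying lists has nothing to update. To apply the detection criterion of [1] to a list for every state, one needs $k\ge2l_{su}$. A $k$-complete space must contain every identifying list of length at most $k$ that has no identifying proper suffix, and it then becomes very large.

**Corollary 1.** *Size of Complete History Spaces*
For the system of Theorem 3 with $d=1$ and for $k\ge2l_{su}$, every $k$-complete history space contains at least $2^{2^{n-O(\log n)}}$ lists.

*Proof.* Let $w$ be a shortest list identifying any single state, and let $L=|w|$. Then $2^m\le L\le l_{su}$. Since $a$ is a permutation and $a^{20}$ is the identity, $w$ begins and ends with $b$ and does not contain $a^{20}$. So it has at least $r=\lfloor(L-1)/20\rfloor$ occurrences of $b$ before the last one.

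Insert $a^{20}$ after any subset of the first $r$ occurrences. This gives $2^r$ different identifying lists of length at most $2L$. A proper suffix of one of them has the same candidate set as a proper suffix of $w$, so it is not identifying. All $2^r$ lists must belong to the history space. ∎

For comparison, there are fewer than $2^n$ candidate sets. Passing to sets of states also leaves an exponential bound. With $d=\lfloor0.99n\rfloor$ in Theorem 3, excluding about one percent of the states already takes $2^{\Omega(n)}$ steps.

Our theorems do not bound the time needed to make one state very probable, which is the other direction suggested in [1]. If the coin of Theorem 3 is fixed to one outcome, the system becomes deterministic and $l_{su}$ stays finite. Theorem 1 then gives an identifying list of length at most $n^3/2$. If the other outcome has probability $\varepsilon$, the same actions reach the intended state with probability at least $1-\varepsilon n^3/2$. For small $\varepsilon$, high confidence is thus cheap in a system where certainty is exponentially expensive. We leave open how long high confidence can take with a single fair coin.

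The constant $c$ is large, and we have not optimized it. Our lower bounds are asymptotic worst-case statements.

## 6 Related Work

Under the assumption of Theorem 1(a), identifying lists are the synchronizing words of a partial automaton. In [3], the strongly connected case is shown to be essentially equivalent to the Černý problem. Our cubic example is not strongly connected and has no bearing on that problem. In [4], a polynomial-time test is given for whether every state has a synchronizing word. It combines pair synchronization with a language inclusion test, and the two phases of our upper bound follow the same pattern. The cells in Theorem 1(b) are a version of Rystsov's automaton with quadratic reset length [5]. The clock that slows them down supplies the third factor of $n$.

With one observation, a list identifying a state is a D1-directing word of a nondeterministic automaton [6]. Burkhard [7] showed that such words can require length $2^n-n-1$ when neither the alphabet nor the nondeterminism is restricted. For two letters, [8] gives the lower bound $\Omega(2^{n/3}/n^{3/2})$ for the related notion of careful synchronization, and also an exponential bound with only one undefined transition. These bounds transfer to D1-directing words by letting an undefined transition lead to all $n$ states. That route cannot reach base 2, because careful synchronization never needs more than $3^{(1+o(1))n/3}$ letters [9]. Martyugin [10] proved PSPACE-completeness of synchronization with one undefined or one ambiguous transition.

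The closest construction is Ryzhikov's [11], which concerns words that eliminate all states. It gives length $2^n-1$ with $n$ letters and $2^{(n-2)/3}$ with two letters. We take from it the idea of a binary counter whose value can drop by at most one. There, many transitions branch, and an incorrect step refills the counter at once through transitions to all or many states. One coin creates at most one token per step, so our guard and clock have to force the agent to do the refilling. To our knowledge, no bound of the form $2^{n-o(n)}$ was previously published for a single two-way transition, even with an unrestricted alphabet.

The idea of serving a whole automaton from one random transition appears in [12]. It is used there to prove undecidability results about acceptance probabilities from a given initial state.

## 7 Conclusion

We determined the worst case of the sufficient history length among systems in which it is finite. It is $\Theta(n^3)$ for deterministic POMDPs, and $2^n$ up to a polynomial factor as soon as one transition has two hidden outcomes. The exponential bound holds with pairwise distinguishable states. In a second system with two actions, it extends to the identification of large sets of states. A stochastic version of safe Q-learning that uses lists of polynomial length therefore cannot rely on identification with certainty, unless it assumes more than that the system has few random transitions.
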